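# Teaching Bounded Temporal Logic Formulas at a Cost Logarithmic in the Ratio of Nested Time Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine teaching asks how many labeled demonstrations are needed to lead a learner to a target hypothesis. We study this question for discrete-time temporal logic formulas built from threshold predicates, Boolean connectives, and bounded "eventually" and "always" operators, assuming that every sequence of states can be demonstrated. The known general bounds grow with the time bounds and with the range of the signals. For each finite state space, we construct a single global preference under which every formula of size $s$ over $r$ signals is taught with $O(s^3(s+\log(rB)))$ demonstrations, within any finite set of inequivalent hypotheses. Here $B\ge2$ bounds the ratio between the width of a time window of the target and the width of a window nested inside it. The magnitude of the time bounds, the range of the signals and the number of hypotheses do not enter the bound. For fixed and sufficiently large $s$ and $r$, we also determine the worst-case number of demonstrations for three types of learners. It is unbounded under uniform preferences, $\Theta(\log B)$ under the best global preference, and $\Theta(\log B/\log\log B)$ under the best local preference.

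## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis selects labeled examples from which a learner recovers it [2]. Xu, Chen and Topcu [1] brought this framework to task specifications written in a bounded fragment of *parametric linear temporal logic* (pLTL). Their examples are trajectories, and their learners have uniform, global or local preferences. They compute demonstrations by integer programming and, under conditions on the preference, come within a logarithmic factor of the optimal cost.

This leaves open how large the optimal cost is. The experiments in [1] concern formulas with one temporal operator, and more general formulas are left for future work. The question matters because specifications are typically short while the numbers in them are large. A finer clock or a finer sensor creates many more hypotheses. Does it also force the teacher to give more demonstrations?

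In this paper, we show that for a suitably chosen preference the governing quantity is the *nesting ratio* $B$, the largest factor by which a time window exceeds a window nested inside it. For example, $G_{\le 10T}(p\Rightarrow F_{\le T}\,q)$ has $B\le10$ for every $T$. As in the main model of [1], time is discrete, the temporal operators are bounded "eventually" and "always", and trajectories are unconstrained. We obtain the following results.

- One global preference teaches every formula of size $s$ over $r$ signals with $O(s^3(s+\log(rB)))$ demonstrations (Theorem 1). Both $s$ and $B$ refer to the target alone. For time bounds drawn independently and uniformly from $\{0,\dots,T\}$, the expected cost is bounded independently of $T$ (Corollary 1).
- For a listed set of formulas from the fragment of [1], with $s$ and $r$ fixed, a preference and demonstrations meeting this bound are computable in time polynomial in the number of hypotheses, the horizon and the signal range (Theorem 3).
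- One fixed template over five signals forces $\Omega(\log B)$ demonstrations under every global preference, and $\Omega(\log B/\log\log B)$ under every local preference (Theorem 4). For fixed $s$ and $r$, a suitable local preference attains the latter bound (Theorem 5).

We do not claim that the dependence on $s$ is optimal.

**Related Work**

Teaching with the best global preference corresponds to recursive teaching [3, 4]. A hypothesis set $\Phi$ of VC dimension $d$ can be taught in this way with $\log|\Phi|$ examples [5], and with $O(d^2)$ examples [6]. The quadratic bound is optimal in general [7]. Both bounds grow with the time bounds even when $s$ and $B$ are constant (see §3.1). Local preferences were studied in [8, 9]. Fortin et al. [10] and ten Cate et al. [11] determine which of various temporal fragments have finite teaching sets without preferences. The latter authors also note that a theorem of Barzdin and Freivalds gives characteristic samples with polynomially many examples. Such bounds depend on the full description length, which here includes the digits of every parameter.

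Our proofs use several known ideas. Wide windows limit how often a temporal formula changes its value [12]; see also [13]. Parametric difference constraints are standard for timed automata [14], and our interpolation between their solutions comes from discrete convexity [15]. Shrinking a class with two nearby, oppositely labeled instances appears in [16], and counting sign patterns appears in [17]. The lower bound stores counters as distances between markers, as in undecidability proofs for parametric temporal logic [18]. Its local part is a counting argument of the kind used in [9].

## 2 Parametric Linear Temporal Logic

The state set is $S=\{0,\dots,m\}^r$ with $m,r\ge1$. A state gives the values of $r$ signals $x_1,\dots,x_r$, and the case $m=1$ gives $r$ Boolean propositions. Formulas are defined by

$$\phi ::= (x_j\le v)\mid\neg\phi\mid\phi_1\wedge\phi_2\mid F_{[a,b]}\phi,$$

where $0\le v\le m$ and $0\le a\le b$ are integers. The other Boolean connectives and $G_{[a,b]}\phi:=\neg F_{[a,b]}\neg\phi$ are abbreviations. The fragment pLTL$_f$ of [1] uses only $F_{\le\tau}:=F_{[0,\tau]}$ and $G_{\le\tau}:=G_{[0,\tau]}$.

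On an infinite trajectory $\rho$, the formula $F_{[a,b]}\phi$ holds at time $t$ if $\phi$ holds at some time in $[t+a,t+b]$. We write $\phi(\rho)=1$ if $\phi$ holds at time $0$, and $\phi(\rho)=-1$ otherwise. Two formulas are *equivalent* if they agree on all infinite trajectories.

**Definition 1.** The *size* $s(\phi)$ is the number of nodes in the syntax tree of $\phi$. The *horizon* $h(\phi)$ is the largest sum of the upper bounds $b$ along a branch. The *template* of $\phi$ is obtained by erasing all thresholds and time bounds.

**Definition 2.** The *width* of $F_{[a,b]}$ is $b-a+1$. The *nesting ratio* $B(\phi)$ is the least integer $B\ge2$ such that the width of each temporal operator is at most $B$ times the width of every temporal operator in its scope.

Intuitively, $B(\phi)$ measures how many inner windows fit into an outer one. Multiplying all widths by a common factor does not change it. With logarithms in base two, we put

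$$\lambda(s,B):=s^3\bigl(s+\log(rB)\bigr),\qquad \lambda(\phi):=\lambda\bigl(s(\phi),B(\phi)\bigr).$$

For finite trajectories we use the strong view of [1]. Predicates beyond the end of the trajectory are *unknown*, and the formula is evaluated in Kleene's three-valued logic, reading $F$ as a disjunction. The trajectory *strongly satisfies* $\phi$ if the result is true, and *strongly violates* $\phi$ if it is false. In either case we say that $\phi$ is *decided*. By induction on $\phi$, a decided formula has the same value on every infinite extension, and every trajectory longer than $h(\phi)$ decides $\phi$.

## 3 Teaching Formulas under Global Preferences

### 3.1 Teaching Model

A *hypothesis set* $\Phi$ is a nonempty finite set of pairwise inequivalent formulas. We write $H(\Phi):=1+\max_{\phi\in\Phi}h(\phi)$. A *demonstration* for a target $\phi^*\in\Phi$ is a finite trajectory that decides $\phi^*$, labeled with the resulting value. It eliminates the hypotheses that it decides the opposite way. The hypotheses not yet eliminated form the *version space*.

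The learner has a *preference function* $\sigma$ and starts at some $\phi^0\in\Phi$. After each demonstration, it moves from its current hypothesis $\phi$ to a minimizer of $\sigma(\cdot\,;\phi)$ in the version space. Teaching ends when it reaches $\phi^*$. The preference is *uniform* if $\sigma$ is constant, and *global* if $\sigma$ ignores its second argument. A *local* preference may depend on both arguments.

**Definition 3** ([1]). The *accumulated-number complexity* $\mathrm{AN}(\sigma,\Phi,\phi^0,\phi^*)$ is the least number of demonstrations with which a teacher can guarantee that the learner reaches $\phi^*$, however ties are broken. The *accumulated-length complexity* $\mathrm{AL}(\sigma,\Phi,\phi^0,\phi^*)$ is defined likewise for their total length.

Our upper bounds use non-adaptive teachers. Our lower bounds also hold for teachers who observe the learner's hypotheses.

For example, for $t\ge1$ let

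$$E_t\,\phi:=F_{\le t}\phi\wedge\neg F_{\le t-1}\phi,$$

which says that $\phi$ first holds exactly $t$ steps ahead. Let $\Phi$ consist of $E_1p,\dots,E_Tp$ and an unsatisfiable target. A trajectory satisfies at most one hypothesis, so under uniform preferences the target needs $T$ demonstrations, although $B=2$. Some preference is therefore necessary.

As a second example, take $\psi_t:=F_{\le T}(p\wedge E_t\,q)$ for $T<t\le2T$, again with $B=2$. If $q$ holds only at time $2T$, then $\psi_t$ reads $p$ at time $2T-t$. Every subset of these $T$ formulas is thus the set satisfied by some trajectory, and their VC dimension is $\lfloor\log T\rfloor$.

### 3.2 A Preference for All Formulas

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every state set $S$, there is a global preference $\sigma$ on the set of all formulas such that, for every hypothesis set $\Phi$, all $\phi^0,\phi^*\in\Phi$ and every formula $\phi$ equivalent to $\phi^*$,*

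$$\mathrm{AN}(\sigma,\Phi,\phi^0,\phi^*)\le C\lambda(\phi),\qquad \mathrm{AL}(\sigma,\Phi,\phi^0,\phi^*)\le C\lambda(\phi)\,H(\Phi).$$

The other hypotheses may have any size and any nesting ratio. In particular, the theorem applies to full parameter grids.

**Corollary 1.** *Fix a pLTL$_f$ template of size $s$ and its thresholds. Draw the target by choosing each time bound $\tau$ independently and uniformly from $\{0,\dots,T\}$. Let $\Phi$ contain an equivalent of every possible target. Under the preference of Theorem 1, the expected AN complexity is $O(s^3(s+\log r))$, uniformly in $T$ and $m$.*

The main step shows that a few trajectories remove all dependence on the magnitude of the parameters.

**Theorem 2.** *Let all formulas of a hypothesis set $\Phi$ have size at most $s$ and nesting ratio at most $B$. There are at most $4s$ labeled infinite trajectories such that the number of formulas in $\Phi$ agreeing with all the labels is at least $1$ and at most $2^{O(\lambda(s,B))}$.*

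Intuitively, two inequivalent formulas differ on a trajectory with $O(s^2B)$ constant pieces. The switching times of this trajectory can be taken to be affine functions of the parameters, chosen from a short list. If many hypotheses remain, then some hypothesis distinguishes two such trajectories of a similar shape. We deform one into the other in unit steps until its verdict changes. The two trajectories on either side of the change force every surviving hypothesis to satisfy a new linear equation. This can happen at most once per parameter.

For the fragment of [1], the construction is polynomial in the time span.

**Theorem 3.** *Fix $s$ and $r$. Given a hypothesis set $\Phi$ of pLTL$_f$ formulas of size at most $s$, one can compute a global preference on $\Phi$, together with a teaching sequence of $O(\lambda(\phi^*))$ demonstrations for each $\phi^*\in\Phi$, in time polynomial in $|\Phi|$, $H(\Phi)$ and $m$. The degree of the polynomial depends on $s$ and $r$.*

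### 3.3 A Lower Bound for a Fixed Template

**Theorem 4.** *Let $r\ge5$. There is one pLTL$_f$ template such that, for every $d\ge2$, some hypothesis set $\Phi_d$ of $2^d$ instances of it, with nesting ratio at most $4^d+2$, has the following properties for every initial hypothesis.*

1. *Under every global preference, some target has AN complexity at least $d-1$ and AL complexity at least $(d-1)H(\Phi_d)/2$.*
2. *Under every local preference, some target has AN complexity at least $d/\log(2d+2)$.*

Intuitively, a long outer window gives the formula time to check a computation. The template rejects every trajectory except those that reveal a single binary digit of a hidden parameter.

## 4 Teaching Formulas under Local Preferences

We now show that the second lower bound of Theorem 4 is also attained.

**Theorem 5.** *Let all formulas of a hypothesis set $\Phi$ have size at most $s$ and nesting ratio at most $B$, and put $\lambda=\lambda(s,B)$. For every $\phi^0\in\Phi$, there is a local preference on $\Phi$ under which every target has AN complexity $O(\lambda/\log\lambda)$. Under this preference, the learner keeps its hypothesis until that hypothesis is eliminated.*

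For a type of preference, define its *worst-case cost* as

$$\sup_{\Phi,\phi^0}\ \min_{\sigma}\ \max_{\phi^*\in\Phi}\ \mathrm{AN}(\sigma,\Phi,\phi^0,\phi^*).$$

Here $\sigma$ ranges over that type, and $\Phi$ ranges over hypothesis sets whose formulas have size at most $s$ and nesting ratio at most $B$. The first example of §3.1 and Theorems 1, 4 and 5, with $d=\lfloor\log_4(B-2)\rfloor$, give the following.

**Corollary 2.** *Fix $r\ge5$, and fix $s$ at least as large as the template of Theorem 4. For $B\ge18$ the worst-case costs are as follows, with constants depending only on $s$ and $r$. The same holds within pLTL$_f$.*

| Preference | Worst-case cost |
|---|---|
| uniform | unbounded |
| global | $\Theta(\log B)$ |
| local | $\Theta(\log B/\log\log B)$ |

## 5 Conclusion

For bounded temporal formulas of a fixed size and a suitably chosen preference, the number of demonstrations is controlled by the ratio between nested time windows. We determined this dependence up to constant factors, and found that local preferences improve the worst case by a factor of $\Theta(\log\log B)$. It remains open to find the optimal dependence on the formula size, and to treat the Until operator and trajectories that must obey transition constraints.

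# APPENDIX

## A Examples and Codes

An *example* is an infinite trajectory with a label in $\{-1,1\}$, and a *sample* is a finite set of examples. A formula *survives* a sample if it agrees with all its labels. A sample *isolates* $\phi$ in a set $V$ if $\phi$ is its only survivor in $V$. Cutting an example labeled by the target to length $H(\Phi)$ gives a demonstration that eliminates exactly the non-survivors in $\Phi$. We may therefore prove all upper bounds with examples.

We use two standard facts.

**Halving.** In any hypothesis set of $N$ formulas, some member is isolated by at most $\log N$ examples [5]. Indeed, one repeatedly takes a trajectory on which the survivors disagree and gives it the minority label.

**Sign patterns.** Any $M$ affine functions on $\mathbb R^k$ realize at most $(2M+1)^k$ sign vectors in $\{-,0,+\}^M$. This follows from the bound $\sum_{i\le k}2^i\binom Mi$ on the number of faces of a hyperplane arrangement.

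In this section and in the proof of Theorem 2, all formulas have size at most $s$ and nesting ratio at most $B$. Put

$$k=2s,\qquad n=17s^2B,\qquad D=n(r+1),\qquad \ell=s+\log(rB).$$

A formula is specified by its template and a *parameter vector* $\theta\in\mathbb Z^k$. This vector lists each occurrence of a threshold or time bound and is padded with zeros. Writing templates in prefix notation shows that there are at most $K=(r+4)^s$ of them.

**Lemma 1.** *For any formulas $\phi,\psi$ and any infinite trajectory $\rho$, there is a trajectory $\rho'$ with at most $n$ constant pieces such that $\phi(\rho')=\phi(\rho)$ and $\psi(\rho')=\psi(\rho)$.*

*Proof.* Give each node $u$ of the two syntax trees an interval $J_u$ of evaluation times. A root gets $\{0\}$, a child of a Boolean node $u$ gets $J_u$, and the child of a node $u=F_{[a,b]}u'$ gets $J_u+[a,b]$.

Let $u=F_{[a,b]}u'$ have width $w$. The length of $J_{u'}$ is at most the sum of the widths of $u$ and its temporal ancestors, hence at most $sBw$. Split $J_{u'}$ into at most $sB$ consecutive blocks of length $w$, the last possibly shorter. In each block, *mark* the first and the last time at which $u'$ holds on $\rho$, if there are any.

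For $t\in J_u$, the window $[t+a,t+b]$ consists of a suffix of one block and a possibly empty prefix of the next. Hence $u$ holds on $\rho$ at $t$ exactly when this window contains a mark, that is, when

$$t\in\bigcup_{\text{marks }\mu\text{ of }u}[\mu-b,\ \mu-a+1).\tag{A.1}$$

The *cuts* are the times $\min J_u$ for all nodes $u$, together with the nonnegative numbers among $\mu$, $\mu+1$, $\mu-b$ and $\mu-a+1$ for every mark $\mu$ of every temporal node. There are at most $2s+16s^2B\le n$ cuts, and $0$ is one of them. Let $\pi(t)$ be the largest cut not exceeding $t$, and set $\rho'(t)=\rho(\pi(t))$. Note that $t\in J_u$ implies $\pi(t)\in J_u$.

We show by induction that, for $t\in J_u$, the node $u$ holds on $\rho'$ at $t$ if and only if it holds on $\rho$ at $\pi(t)$. Predicates and Boolean nodes are immediate. Let $u=F_{[a,b]}u'$. By (A.1), $u$ has the same value on $\rho$ at $t$ and at $\pi(t)$. So it suffices to compare $\rho$ and $\rho'$ at $t$.

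If $u$ holds on $\rho$ at $t$, then the window contains a mark $\mu=\pi(\mu)$. By induction $u'$ holds on $\rho'$ at $\mu$, so $u$ holds on $\rho'$ at $t$.

Now suppose that $u$ fails on $\rho$ at $t$, but $u'$ holds on $\rho'$ at some $t'\in[t+a,t+b]$. Then $u'$ holds on $\rho$ at $\pi(t')$, so $\pi(t')<t+a$. Let $\mu$ be the last time in $[\pi(t'),t+a)$ at which $u'$ holds on $\rho$. At the next $w$ times $u'$ fails on $\rho$, so $\mu$ is a mark. Thus $\mu+1$ is a cut with $\pi(t')<\mu+1\le t'$, a contradiction.

Applying the claim to the two roots proves the lemma. ∎

A *code* is a vector $z=(z_0,\dots,z_{D-1})\in\mathbb Z^D$ that lists times $0=t_0<\dots<t_{n-1}$, with $z_0=t_0$, and the coordinates of $n$ states $y_0,\dots,y_{n-1}\in S$. We identify it with the trajectory that equals $y_i$ on $[t_i,t_{i+1})$, where $t_n=\infty$. Every trajectory with at most $n$ pieces has a code.

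Let $\mathcal F$ consist of all linear forms on $\mathbb R^k$ with coefficients in $\{-1,0,1\}$, together with the constant functions $-1$ and $m$. A *comparison* is an inequality

$$z_i-z_j\le f(\theta),\qquad f\in\mathcal F,$$

where $i=j$ is allowed. There are $q=D^2|\mathcal F|$ comparisons, and $\log q=O(\ell)$. Whether an integer vector with $z_0=0$ is a code is determined by its comparisons with $-1$, $0$ and $m$.

**Lemma 2.** *For a fixed template, the value of the formula with parameter vector $\theta$ on a code $z$ is determined by the outcomes of the $q$ comparisons.*

*Proof.* Extend the first piece to all negative times, which does not affect the value at time $0$. We compute from the outcomes a symbolic description of the set of times at which each subformula holds. It is a finite union of nonempty intervals $[\alpha,\beta)$. Each finite endpoint has the form $t_i-e(\theta)$, where $e$ is a sum of distinct coordinates of $\theta$ belonging to that subformula.

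The order of two such endpoints is known, because $t_i-e\le t_j-e'$ is the comparison $t_i-t_j\le e-e'$. For a predicate, the comparisons $y_{i,j}-z_0\le v$ select the pieces. For a negation or a conjunction, the order of the endpoints determines the new intervals. The operator $F_{[a,b]}$ replaces each $[\alpha,\beta)$ by $[\alpha-b,\beta-a)$. Finally, we compare $t_0=0$ with the endpoints obtained for the whole formula. ∎

**Lemma 3.** *There is a set $\mathcal W$ of affine maps $\mathbb R^{2k}\to\mathbb R^D$, with $|\mathcal W|\le2^{O(s^2\ell)}$, such that any two inequivalent formulas, with parameter vectors $\theta$ and $\eta$, differ on a code $w(\theta,\eta)$ for some $w\in\mathcal W$.*

*Proof.* Let $\mathcal G$ be the set of integer combinations of $1$, $m$ and the coordinates of $(\theta,\eta)$ with coefficients of absolute value at most $2D$. Then $|\mathcal G|\le(4D+1)^{2k+2}$. Call two ordered pairs of formulas *alike* if they have the same pair of templates and every $g\in\mathcal G$ has the same sign at both. There are at most

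$$K^2(2|\mathcal G|+1)^{2k}=2^{O(s^2\ell)}$$

classes. We construct one map for each class that contains an inequivalent pair.

Fix such a pair and, by Lemma 1, a code on which its two formulas differ. For each comparison with $\theta$ or with $\eta$, record either the comparison or its negation, whichever is true. Over the integers, the negation of $z_i-z_j\le f$ is $z_j-z_i\le-f-1$. We obtain a system of constraints $z_i-z_j\le g(\theta,\eta)$, where each $g\in\mathcal G$ has coefficients in $\{-1,0,1\}$.

View each constraint as an edge $j\to i$ of weight $g$. The system has a solution, so there is no negative cycle. For each $i$, choose a minimum-weight simple path ending at $i$, allowing the empty path. Let $\delta_i(\theta,\eta)$ be its weight, as an affine function. At the fixed pair we have $\delta_i\le\delta_j+g$ for every edge, so $w:=(\delta_i-\delta_0)_i$ solves the system.

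The weight of a simple cycle belongs to $\mathcal G$, and so does the difference between the weights of two simple paths. Hence, at any alike pair $(\theta',\eta')$, there is still no negative cycle and the chosen paths still have minimum weight. So $w(\theta',\eta')$ is an integer solution of the system at $(\theta',\eta')$, and its zeroth coordinate is $0$. It reproduces all the recorded outcomes. It is therefore a code, and by Lemma 2 the new pair differs on it. ∎

**Lemma 4.** *Let $z,z'\in\mathbb Z^D$ with $z_0=z'_0=0$. There is a sequence of integer vectors from $z$ to $z'$, all with zeroth coordinate $0$, along which every difference of two coordinates moves monotonically and changes by at most $1$ per step.*

*Proof.* Put $\Delta_i=z'_i-z_i-\min_j(z'_j-z_j)\ge0$. For $p=0,\dots,\max_i\Delta_i$, take the vector with coordinates

$$z_i+\min(p,\Delta_i)-\min(p,\Delta_0).$$

Each function $p\mapsto\min(p,\Delta_i)-\min(p,\Delta_j)$ is monotone and changes by at most $1$ per step. ∎

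## B Theoretical Proofs

**Proof of Theorem 2:**

For each pair of distinct formulas in $\Phi$, choose a separating code as in Lemma 3. Let $Z$ be the set of chosen codes.

We proceed in stages. At stage $p$ we maintain:

- a sample of $2p$ examples whose set $V_p\subseteq\Phi$ of survivors is nonempty;
- a family $\mathcal A_p$ of at most $q^p$ nonempty affine subspaces of $\mathbb R^k$, each of dimension at most $k-p$, which covers the parameter vectors of $V_p$.

Initially $V_0=\Phi$ and $\mathcal A_0=\{\mathbb R^k\}$.

Let $\Gamma_p$ be the set of numbers $c$ such that some $f\in\mathcal F$ is identically $c$ on some member of $\mathcal A_p$. It contains $-1$, $0$ and $m$, and $|\Gamma_p|\le|\mathcal F|q^p$. Call two vectors *similar* if they agree on all inequalities $z_i-z_j\le c$ with $c\in\Gamma_p$. We distinguish two cases.

*Case I: some $\phi\in V_p$ takes different values on two similar codes in $Z$.*

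Join these codes by the sequence of Lemma 4. By monotonicity, all its vectors are similar to them, and so all are codes. Hence $\phi$ takes different values on two consecutive vectors $z,z'$. Add both to the sample, labeled by $\phi$. Then $\phi\in V_{p+1}$.

Let $\psi\in V_{p+1}$ have parameter vector $\eta\in A$, where $A\in\mathcal A_p$. Since $\psi$ also takes different values on $z$ and $z'$, Lemma 2 gives a comparison $z_i-z_j\le f(\eta)$ whose outcome changes between them. Its left side changes by at most $1$, and both sides are integers. Therefore

$$f(\eta)=c_{ij}:=\min\{z_i-z_j,\ z'_i-z'_j\}.$$

The function $f$ is not constant on $A$. Otherwise $f(\eta)$ would lie in $\Gamma_p$, and $z,z'$ would not be similar. So $\eta$ lies in $A\cap\{f=c_{ij}\}$, which has smaller dimension than $A$.

Let $\mathcal A_{p+1}$ consist of all nonempty sets $A\cap\{f=c_{ij}\}$ with $A\in\mathcal A_p$ and $f$ nonconstant on $A$. There are at most $q$ of them for each $A$, so the invariant is preserved. This case cannot occur when $p=k$, since no function is nonconstant on a point.

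*Case II: every formula in $V_p$ takes equal values on similar codes in $Z$.*

We stop, having used $2p\le2k=4s$ examples. For fixed $w\in\mathcal W$, the similarity class of $w(\theta,\eta)$ is determined by the signs of at most $D^2|\Gamma_p|\le q^{k+1}$ affine functions on $\mathbb R^{2k}$. Hence $Z$ meets at most

$$R=|\mathcal W|\,(2q^{k+1}+1)^{2k}\le2^{O(s^2\ell)}$$

similarity classes. Pick one code of $Z$ from each.

Any two formulas in $V_p$ differ on some code in $Z$, and hence on the code picked from its class. By Lemma 2, the values of a formula on the picked codes are determined by its template and the signs of at most $qR$ affine functions on $\mathbb R^k$. Therefore

$$|V_p|\le K(2qR+1)^k\le2^{O(s^3\ell)}=2^{O(\lambda(s,B))}.\qquad∎$$

**Proof of Theorem 1:**

We first remove the common bounds on size and nesting ratio.

**Lemma 5.** *Every hypothesis set $V$ has a member $\phi$ that is isolated in $V$ by $O(\lambda(\phi))$ examples.*

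*Proof.* Suppose first that $\lambda\le\Lambda$ on $V$, so that all sizes are at most $\Lambda^{1/4}$. For each size $s$ in turn, apply Theorem 2 to the current survivors of size exactly $s$, if there are any. Take for $B$ their largest nesting ratio, so that $\lambda(s,B)\le\Lambda$. Each application leaves a survivor. In total we use at most $4\Lambda^{1/2}$ examples and leave at most $2^{O(\Lambda)}$ survivors. Halving then isolates one of them, with $O(\Lambda)$ examples overall.

In general, say that $\phi$ has *level* $\lceil\log\lambda(\phi)\rceil$. Let $e$ be the lowest level among the current survivors. Use $O(2^e)$ examples to isolate some $\phi$ among the survivors of level $e$. If $\phi$ is now the only survivor in $V$, stop. Otherwise, add one example that eliminates $\phi$ and keeps another survivor, and repeat.

The lowest level increases with each repetition, so the process ends. If it ends with $\phi$ at level $e$, it has used $O(\sum_{e'\le e}2^{e'})=O(\lambda(\phi))$ examples. ∎

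From each equivalence class of formulas, choose a representative that minimizes $\lambda$. The *span* of a formula is the least $N\ge0$ such that its value depends only on the first $N$ states. Since $S$ is finite, only finitely many representatives have a given span.

We prefer smaller spans. Within one span, we repeatedly remove a representative given by Lemma 5 from those that remain, and prefer those removed later. This orders all classes in a sequence. Let $\sigma(\psi;\cdot)$ be the position of the class of $\psi$.

Let $\phi^*$ have span $N$. The sample used to remove its representative has $O(\lambda(\phi))$ examples, and it eliminates every preferred class of span $N$. If $N\ge1$, add two trajectories that agree on the first $N-1$ states and on which $\phi^*$ takes different values. These eliminate all formulas of smaller span. If the sample is empty, add any example labeled by $\phi^*$.

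Cut all examples to length $H(\Phi)$. After these demonstrations, $\phi^*$ is the unique most preferred member of the version space. This gives both bounds. ∎

**Proof of Corollary 1:**

The widths $w_i$ are uniform on $\{1,\dots,M\}$, where $M=T+1$. We have $B\le2\prod_i(M/w_i)$ and

$$\mathbb E\log(M/w_i)=M^{-1}\log(M^M/M!)\le\log e.$$

Hence $\mathbb E\log B=O(s)$, and Theorem 1 applies. ∎

**Proof of Theorem 3:**

We apply Lemma 5 repeatedly to $\Phi$ itself and prefer the formulas removed later. It remains to check the running time. Write $H=H(\Phi)$.

To find a trajectory separating two pLTL$_f$ formulas, build it backwards from time $H-1$. For each temporal node, store the distance to the next time before $H$ at which its operand holds, or $\infty$ if there is none. The data at time $t+1$ and the state at time $t$ determine the data and the truth values at time $t$. Cutting windows off at $H-1$ does not affect either formula at time $0$. So the search is a reachability problem with $H$ layers, at most $(H+1)^{2s}$ vertices per layer, and $(m+1)^r$ choices per step.

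Since $B\le H+1$, the numbers $D$, $|\mathcal G|$ and $q^k$ are polynomial in $H$. We can therefore carry out Lemma 1, group the pairs of $\Phi$ into classes of alike pairs, and compute $Z$ by shortest paths. The entries of these codes are polynomial in $H$ and $m$, and so are the lengths of the sequences in Lemma 4. Each stage of Theorem 2 needs only linear algebra in dimension $k$ and a search over $V_p\times Z\times Z$. All other examples in Lemma 5 are separating trajectories for pairs. ∎

**Proof of Theorem 4:**

We use five propositions $\mathsf{tick},\mathsf{wall},\mathsf{ball},\mathsf{up},\mathsf{end}$, namely $x_j\le0$ for five different signals. The next-step operator is definable in pLTL$_f$ by

$$X\phi:=G_{\le1}\phi\vee(\neg\phi\wedge F_{\le1}\phi).$$

For $t\ge2$, let $N_t\phi:=XE_{t-1}\phi$. It says that the next strictly later occurrence of $\phi$ is exactly $t$ steps ahead.

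Put $P=2^d$ and $M=P^2$. Let

$$W:=\mathsf{tick}\wedge\mathsf{ball}\wedge\neg\mathsf{wall}\wedge F_{\le P-1}\mathsf{wall}\wedge E_{M+1}\mathsf{end}\wedge G_{\le M}\chi,$$

where $\chi$ is the conjunction of

$$\begin{gathered}
\mathsf{tick}\Rightarrow N_P\,\mathsf{tick},\qquad \mathsf{wall}\Rightarrow N_P\,\mathsf{wall},\qquad X\mathsf{end}\Rightarrow\mathsf{ball},\\
X\mathsf{up}\Leftrightarrow\bigl((\mathsf{ball}\wedge\mathsf{tick})\vee(\mathsf{up}\wedge\neg(\mathsf{ball}\wedge\mathsf{wall}))\bigr),\\
(\mathsf{ball}\wedge X\mathsf{up})\Rightarrow N_{P+1}\mathsf{ball},\qquad(\mathsf{ball}\wedge\neg X\mathsf{up})\Rightarrow N_{P-1}\mathsf{ball}.
\end{gathered}$$

The set $\Phi_d$ consists of

$$\phi_i:=W\wedge F_{\le M}\bigl(\mathsf{up}\wedge E_{M+1-(i+1)P}\,\mathsf{end}\bigr),\qquad 0\le i<P.$$

The template does not depend on $d$ or $i$. All widths are at most $M+2$, which bounds the nesting ratio, and $H(\Phi_d)\le2(M+2)$.

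*The trajectories satisfying $W$.* On $[0,M]$, $\mathsf{tick}$ holds exactly at the multiples of $P$. Likewise, $\mathsf{wall}$ holds exactly at the times congruent to some $\kappa\in\{1,\dots,P-1\}$ modulo $P$.

Write the successive occurrences of $\mathsf{ball}$ as $c_i=iP+\delta_i$, with $\delta_0=0$. The value of $\mathsf{up}$ can change only just after an occurrence. It becomes true when $\delta_i=0$, becomes false when $\delta_i=\kappa$, and is kept when $0<\delta_i<\kappa$. The offset then rises by $1$ if $\mathsf{up}$ is true and falls by $1$ otherwise.

By induction, $\delta_0,\dots,\delta_P$ follow the wave $0,1,\dots,\kappa,\kappa-1,\dots,0,1,\dots$. Since $X\mathsf{end}$ holds at time $M$, so does $\mathsf{ball}$, and hence $\delta_P=0$. Thus $2\kappa$ divides $P$, so $\kappa=2^j$ for some $0\le j<d$.

For $i<P$, the proposition $\mathsf{up}$ is constant on $(c_i,c_{i+1}]$, and it is true there exactly when $\lfloor i/\kappa\rfloor$ is even. This interval contains $(i+1)P$, which is the time at which $\phi_i$ reads $\mathsf{up}$. Therefore

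$$\phi_i\text{ holds}\iff\text{binary digit }j\text{ of }i\text{ is }0.\tag{B.1}$$

Conversely, for each $j<d$ the periodic pattern just described, with $\mathsf{end}$ at time $M+1$ only, satisfies $W$. So the formulas $\phi_i$ are pairwise inequivalent.

*The effect of a demonstration.* If a demonstration eliminates a hypothesis, then it strongly satisfies either that hypothesis or the target, and hence it strongly satisfies $W$. It therefore has length at least $M+2$, and $\mathsf{end}$ first occurs at time $M+1$. Then every $F_{\le t}\,\mathsf{end}$ is decided at every time up to $M$, so every $\phi_i$ is decided. By (B.1), the demonstration eliminates exactly the hypotheses whose index differs from the target's in one particular digit $j$.

*Global preferences.* Take as target a least preferred member of $\Phi_d\setminus\{\phi^0\}$. At least $d-1$ hypotheses other than $\phi^0$ differ from it in a single digit, and each of them is at least as preferred. While one of them remains, the learner can avoid the target. A demonstration eliminates at most one of them. So at least $d-1$ demonstrations of length at least $M+2$ are needed.

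*Local preferences.* Fix a deterministic tie-breaking rule. A demonstration has one of $2d+1$ effects: it eliminates nothing, or it fixes one digit to one value. The sequence of effects determines the learner's hypothesis. So at most $(2d+2)^t$ hypotheses are reachable with at most $t$ demonstrations. Reaching all $2^d$ hypotheses requires $t\ge d/\log(2d+2)$. ∎

**Proof of Theorem 5:**

A *plan* for a hypothesis set $V$, with *root* $g\in V$, assigns to each $\psi\in V$ a linear order on $V$ in which $\psi$ comes first. These orders define a local preference. The *cost* of the plan is the largest number of examples needed to teach a member of $V$, starting from $g$ with version space $V$.

**Lemma 6.** *Let $V$ be partitioned into $V_0=\{g\},V_1,\dots,V_p$. Suppose that each $V_i$ with $i\ge1$ has a plan with root $g_i$ and cost $c_i$, and a sample $Y_i$ that all of $V_i$ survives. Suppose also that, for each $i\ge1$, one of the following holds:*

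*(a) $Y_i$ eliminates all of $V_0\cup\dots\cup V_{i-1}$;*

*(b) $Y_i$ is a single example that eliminates $g,g_1,\dots,g_{i-1}$.*

*Then $V$ has a plan with root $g$ and cost at most $\max_i(|Y_i|+c_i)$.*

*Proof.* Each hypothesis ranks its own part first, according to the plan of that part. It ranks the other roots next, in the order $g,g_1,\dots,g_p$, and everything else last.

To teach a member of $V_i$, first present $Y_i$. In case (b), the learner moves directly to $g_i$. In case (a), $g_i$ survives throughout, so whenever the learner leaves a part it moves to a root of index at most $i$. Once it is at $g_i$ it stays there, and by the end of $Y_i$ it must have arrived.

Now follow the plan of $V_i$. The target survives, so the learner never leaves $V_i$. ∎

Let $c(N)$ be the least number such that every hypothesis set of at most $N$ formulas has a plan of cost at most $c(N)$, for some root.

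A prescribed root $g$ costs at most one more example. To see this, repeatedly choose an example that eliminates $g$ and is survived by some remaining formula, and remove all its remaining survivors as one part. Listed in reverse order of removal, these parts satisfy (a). We call this the *greedy partition* from $g$.

**Lemma 7.** *For every integer $t\ge12$, we have $c(N)\le\max\{t,\ 2+c(6N/t)\}$.*

*Proof.* Let $|V|\le N$. As long as possible, remove a formula that is isolated among the remaining ones by at most $t$ examples. The removed formulas, in reverse order, will be the last parts. They are singletons satisfying (a). If nothing remains, take the last removed formula as the root, and the cost is at most $t$.

Otherwise, let $U$ be what remains. Every sample of at most $t$ examples that has a survivor in $U$ has at least two. Put $U_t=U$, and for $j=t,\dots,1$ do the following:

- choose a trajectory $\rho_j$ on which $U_j$ disagrees, and then a uniformly random label $l_j$;
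- choose $g_j\in U_j$ with $g_j(\rho_j)=l_j$;
- put $U_{j-1}=\{\psi\in U_j:\psi(\rho_j)\ne l_j\}$, which is nonempty and so has at least two members.

Choose the root $g$ in $U_0$. The example $(\rho_j,l_j)$ eliminates $U_0$ and $g_1,\dots,g_{j-1}$. In particular, the $g_j$ are distinct and $N\ge t$.

For $\psi\in U$, let $I(\psi)=\{j:\psi(\rho_j)=l_j\}$. Its size is binomial with parameters $t$ and $1/2$, so $\mathbb E[1/(1+|I(\psi)|)]\le2/t$. Fix an outcome with

$$\sum_{\psi\in U}\frac1{1+|I(\psi)|}\le\frac{2N}t.$$

The set $U_0$ consists of the formulas with $I(\psi)=\emptyset$, so $|U_0|\le2N/t$.

Spreading each other $\psi$ evenly over $I(\psi)$ puts a load of at most $4N/t$ on every index. By the integrality of network flows, we can assign each such $\psi$ to a single index in $I(\psi)$ with all loads at most $\lceil4N/t\rceil$. Reassign each $g_j$ to $j$. This gives parts $Q_1,\dots,Q_t$ with $g_j\in Q_j$ and $|Q_j|\le4N/t+2\le6N/t$.

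Now apply Lemma 6 to the following list of parts:

1. the root $\{g\}$;
2. the greedy partition of $U_0\setminus\{g\}$ from $g$, which satisfies (a);
3. the parts $Q_j$, with prescribed roots $g_j$ and examples $(\rho_j,l_j)$, which satisfy (b);
4. the removed singletons, which satisfy (a).

The last three groups cost at most $1+c(6N/t)$, $2+c(6N/t)$ and $t$, respectively. ∎

Iterating Lemma 7 with the fixed value $t=\max\{12,\lceil\sqrt{\log N}\rceil\}$ gives, for $N\ge4$,

$$c(N)\le t+2\left\lceil\frac{\log N}{\log(t/6)}\right\rceil=O\!\left(\frac{\log N}{\log\log N}\right).$$

Finally, we partition $\Phi\setminus\{\phi^0\}$. While formulas remain, choose an example that eliminates $\phi^0$ and is survived by some remaining formula, and apply Theorem 2 to its remaining survivors. The survivors of these at most $4s+1$ examples form a nonempty part of size at most $2^{O(\lambda)}$, which we remove.

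Listed in reverse order of removal, the parts satisfy (a). Lemma 6 gives a plan for $\Phi$ with root $\phi^0$ and cost at most

$$4s+1+c\bigl(2^{O(\lambda)}\bigr)=O(\lambda/\log\lambda).\qquad∎$$
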